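\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=2.75cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$ \textbf{Step #1.}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Control of Kirchhoff-coupled Schr\"odinger equations]
{Kirchhoff-coupled Schr\"odinger equations:\\ A short proof of boundary controllability}
\author{Claude}
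\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two linear Schr\"odinger equations on an interval, with constant positive coefficients, joined by Kirchhoff conditions at one end and driven by a single Dirichlet control at the other. Bhandari, Capistrano-Filho, Majumdar and Tanaka proved null controllability in any time by a Carleman estimate, under a restriction on the ratio of the dispersion coefficients. We give a short proof which removes that restriction and yields exact controllability, with $L^2$ controls, in the dual of the energy space. Its tools are Gronwall's lemma, the Fredholm alternative and the Schwarz reflection principle. It needs neither eigenvalue asymptotics nor Ingham's inequality. We also obtain a feedback law with any prescribed exponential decay rate, in the dual space and, for data compatible with the feedback, in $H^1$.
\end{abstract}

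\maketitle

\section{Introduction}

This article concerns the boundary control of a pair of Schr\"odinger equations which form the linear part of a model from nonlinear optics, where the unknowns are the amplitudes of a wave and of its second harmonic. The control problem was posed and first solved by Bhandari, Capistrano-Filho, Majumdar and Tanaka \cite{BCMT}. Our purpose is to prove their controllability theorem by a much shorter argument, valid for all positive values of the parameters.

\subsection{Problem setting}
Let $T>0$, $\Omega=(0,1)$ and $Q_T=(0,T)\times\Omega$. Throughout, $\sigma,\gamma_1,\gamma_2,\alpha_1,\alpha_2,\alpha$ are positive constants. The system is
\begin{equation}\label{linear}
\begin{cases}
iu_t+\gamma_1u_{xx}-\alpha_1u=0&\text{in }Q_T,\\
i\sigma v_t+\gamma_2v_{xx}-\alpha_2v=0&\text{in }Q_T,\\
u(0,\cdot)=u_0,\quad v(0,\cdot)=v_0&\text{in }\Omega.
\end{cases}
\end{equation}
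The components interact only through the \emph{Kirchhoff conditions}
\begin{equation}\label{kirchhoff}
u(t,1)=v(t,1),\qquad \gamma_1u_x(t,1)+\frac{\gamma_2}{\sigma}v_x(t,1)+\alpha u(t,1)=0,
\end{equation}
and the control $h\in L^2(0,T)$ enters through
\begin{equation}\label{control}
u(t,0)=0,\qquad v(t,0)=h(t).
\end{equation}
Two questions were raised in \cite{BCMT}.

\smallskip\noindent\textbf{Problem $\mathcal A$:} Can every initial state be brought to rest at time $T$ by a suitable $h$?

\smallskip\noindent\textbf{Problem $\mathcal B$:} Given a decay rate, is there a feedback $h(t)=F_\omega(u(t),v(t))$ which achieves it?

\subsection{Literature review}
We mention the works closest to ours and the origin of the ideas that we use.

\subsubsection{Control results for Kirchhoff couplings}
Problem $\mathcal A$ is solved in \cite[Theorem 1.1]{BCMT} when $\sigma=\kappa\gamma_2/\gamma_1$ with $\kappa>3$, and we know of no other proof for this system. The argument combines a global Carleman estimate, with weights adapted from the parabolic case \cite{BBH}, a multiplier identity for the regularity of the trace, and the Hilbert uniqueness method \cite{Lions}. The condition on $\kappa$ serves to absorb the boundary terms at $x=1$.

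\subsubsection{Control results for the Schr\"odinger equation}
The usual spectral approach in one dimension derives a gap between eigenvalues from the characteristic equation and its asymptotics. It then applies Ingham's inequality \cite{Ingham} to the high frequencies and Haraux's lemma \cite{Haraux} to the remaining ones; see \cite{KL}. For spectral treatments of interfaces carrying point masses, where the spectrum is more delicate than here, see \cite{AB,AE}.

Another approach starts from a resolvent estimate \cite{BZ,Miller}, which can be tested on packets of eigenfunctions \cite{RTTT}. Its general form assumes the regularity of the trace and gives observability in sufficiently large time. In one dimension, resolvent estimates follow from Gronwall's lemma in the space variable. Burq and Planchon \cite{BP} used this for discontinuous coefficients on the line, and our Lemma \ref{energy} is an easy case of that technique.

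\subsubsection{Rapid stabilization}
We use the Gramian feedback of Komornik and Urquiza \cite{Komornik,Urquiza}; see \cite{Vest} for its closed-loop analysis. Matrices like the one in Section \ref{sec3} also appear in the Fredholm backstepping method \cite{CGM}.

\subsection{Main results and further comments}
Let $X=[L^2(\Omega)]^2$ and
\[
\cV=\{(u,v)\in[H^1(\Omega)]^2\mid u(0)=0,\ u(1)=v(1)\},\qquad
\cH=\{(u,v)\in\cV\mid v(0)=0\}.
\]
Both $\cV$ and $\cH$ carry the norm $(\int_\Omega|u'|^2+|v'|^2\,dx)^{1/2}$, which is equivalent on them to the $H^1$ norm. We write $\cH'$ for the dual of $\cH$ with pivot space $X$. The main result answers Problem $\mathcal A$.

\begin{theorem}\label{main}
Let $T,\sigma,\gamma_1,\gamma_2,\alpha_1,\alpha_2,\alpha$ be arbitrary positive numbers. For all $(u_0,v_0)$ and $(u_T,v_T)$ in $\cH'$ there is a control $h\in L^2(0,T)$, depending linearly and continuously on these data, such that the solution of \eqref{linear}--\eqref{control} satisfies $(u(T),v(T))=(u_T,v_T)$. In particular, the system is null controllable in $\cH'$ in any time.
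\end{theorem}

The same estimates answer Problem $\mathcal B$.

\begin{theorem}\label{stab}
Let $\omega,\sigma,\gamma_1,\gamma_2,\alpha_1,\alpha_2,\alpha$ be positive. There are a continuous linear map $F_\omega:X\to\mathbb C$ and a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For every initial state $y^0$ in $\cH_\omega:=\{(u,v)\in\cV\mid v(0)=F_\omega(u,v)\}$, the system \eqref{linear}--\eqref{control} with $h(t)=F_\omega y(t)$ has a unique solution $y=(u,v)\in C([0,\infty);\cH_\omega)$, and
\[
\|y(t)\|_{\cV}\le Ce^{-2\omega t}\|y^0\|_{\cV},\qquad t\ge0.
\]
\item[(ii)] This flow extends uniquely to a strongly continuous semigroup on $\cH'$. Its trajectories solve \eqref{linear}--\eqref{control} with controls in $L^2(0,\infty)$ and satisfy $\|y(t)\|_{\cH'}\le Ce^{-2\omega t}\|y^0\|_{\cH'}$.
\end{itemize}
\end{theorem}

\begin{remark}
Some comments on these statements are in order.
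\begin{itemize}
\item Theorem \ref{main} contains \cite[Theorem 1.1]{BCMT}. After the second equation is divided by $\sigma$, the two components play the same role. Hence both theorems have counterparts in which the control acts on $u$.
\item The proof saves work at two points. First, one differential inequality gives both the size of the boundary traces of the eigenfunctions and the spectral gap, so no eigenvalue is ever located. Second, the Gram matrix of the exponentials is then $TI$ plus a compact operator. This gives the regularity of the trace and reduces controllability to injectivity, which holds in any time because the spectrum is positive. No cutoff in time or splitting of frequencies is needed.
\item The invertibility of the Gram matrix is a known consequence of the gap \cite{Ingham,Haraux}, but we prove it directly. The reduction to injectivity is the idea behind Bari's theorem \cite[Chapter VI]{GK}. The use of reflection for a Hamiltonian bounded below is familiar in quantum theory \cite{Hegerfeldt}. Our contribution is the short proof obtained by combining these ideas.
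\item Theorem \ref{stab} differs from \cite[Theorem 1.2]{BCMT}, which is stated for trajectories in $\cH$. That formulation cannot hold literally, since such trajectories have $h=0$; see Remark \ref{literal}. This is why $\cH_\omega$ replaces $\cH$ in (i).
\end{itemize}
\end{remark}

\subsection{Structure of the article}
Section \ref{sec2} proves Theorem \ref{main}. Section \ref{sec3}, which is not needed for that proof, treats Theorem \ref{stab}. Section \ref{sec4} discusses the limits of the method, and Appendix \ref{apx} contains the routine verification of well-posedness.

\section{Boundary controllability}\label{sec2}

Set $\nu_1=\gamma_1$, $\nu_2=\gamma_2/\sigma$, $\theta_1=\alpha_1$ and $\theta_2=\alpha_2/\sigma$. For $y=(u,v)$, the equations \eqref{linear} read $iy_t=Ly$, where $(L\phi)_j=-\nu_j\phi_j''+\theta_j\phi_j$. Let $A$ be the restriction of $L$ to
\[
\cD(A)=\{\phi\in\cH\cap[H^2(\Omega)]^2\mid \nu_1\phi_1'(1)+\nu_2\phi_2'(1)+\alpha\phi_1(1)=0\}.
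\]
We denote by $\|\cdot\|$ the norm of $X$, and by $\ip{\cdot}{\cdot}$ both its complex inner product and the pairing of $\cH'$ with $\cH$ which extends it. Integration by parts shows that $A$ is the self-adjoint operator associated with the quadratic form
\[
a(\phi)=\sum_{j=1}^2\int_\Omega\big(\nu_j|\phi_j'|^2+\theta_j|\phi_j|^2\big)\,dx+\alpha|\phi_1(1)|^2,\qquad\phi\in\cH.
\]
This form is equivalent to $\|\phi\|_\cH^2$, and $\cH$ is densely and compactly embedded in $X$. So $X$ has an orthonormal basis of real eigenfunctions $e_n=(e_{n,1},e_{n,2})$ of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, and
\begin{equation}\label{norms}
\|\phi\|_\cH^2\asymp\sum_n\lambda_n|\ip{\phi}{e_n}|^2,\qquad
\|y\|_{\cH'}^2\asymp\sum_n\lambda_n^{-1}|\ip{y}{e_n}|^2 .
\end{equation}
Here $\asymp$ means that each side is at most a constant times the other. Put $b_n=\nu_2e_{n,2}'(0)$. If $\phi\in\cV\cap[H^2(\Omega)]^2$ satisfies the Kirchhoff conditions, two integrations by parts give
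\begin{equation}\label{green}
\ip{L\phi}{e_n}=\lambda_n\ip{\phi}{e_n}-b_n\phi_2(0).
\end{equation}

As in \cite{BCMT}, solutions are understood by transposition. We keep the constant factors produced by integration by parts, which are omitted there.

\begin{definition}\label{def}
Let $y^0=(u_0,v_0)\in\cH'$ and $h\in L^2(0,T)$. A function $y\in L^\infty(0,T;\cH')$ is a solution of \eqref{linear}--\eqref{control} if
\begin{equation}\label{transp}
\int_0^T\ip{y}{g}\,dt=i\ip{y^0}{\varphi(0)}-\nu_2\int_0^Th(t)\,\overline{\varphi_{2,x}(t,0)}\,dt
\end{equation}
for every $g\in L^1(0,T;\cH)$, where $\varphi$ is the mild solution of $i\varphi_t-A\varphi=g$, $\varphi(T)=0$.
\end{definition}

\begin{proposition}\label{wp}
There is a unique solution. It belongs to $C([0,T];\cH')$ and is given by
\begin{equation}\label{modes}
\ip{y(t)}{e_n}=e^{-i\lambda_nt}\Big(\ip{y^0}{e_n}+ib_n\int_0^te^{i\lambda_ns}h(s)\,ds\Big),\qquad n\ge1.
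\end{equation}
\end{proposition}

For smooth solutions, \eqref{modes} follows at once from \eqref{green}. The general case, including the meaning of the trace in \eqref{transp}, is treated in Appendix \ref{apx} by means of Propositions \ref{spectral} and \ref{gram}, whose proofs do not use it.

\subsection{Energy estimate and spectral gap}
In this subsection, the constants depend only on the coefficients of the system.

\begin{lemma}\label{energy}
For $\lambda\ge\lambda_1$ and $\phi\in\cD(A)$, set $E_j(x)=\nu_j|\phi_j'(x)|^2+\lambda|\phi_j(x)|^2$. Then
\begin{equation}\label{compare}
E_j(x)\le C\big(E_k(\xi)+\|(A-\lambda)\phi\|^2\big)\qquad\text{for all }j,k\in\{1,2\},\ x,\xi\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $g=(A-\lambda)\phi$, so that $\nu_j\phi_j''+\lambda\phi_j=\theta_j\phi_j-g_j$. Since $|\phi_j|^2\le E_j/\lambda_1$,
\[
|E_j'|=\big|2\re\big((\theta_j\phi_j-g_j)\overline{\phi_j'}\big)\big|\le CE_j+|g_j|^2 .
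\]
Gronwall's lemma, applied in either direction, gives \eqref{compare} for $j=k$. For $j\ne k$, the Kirchhoff conditions give $\phi_j(1)=\phi_k(1)$ and $\nu_j|\phi_j'(1)|\le\nu_k|\phi_k'(1)|+\alpha|\phi_k(1)|$. Hence $E_j(1)\le CE_k(1)$, and we pass from $\xi$ to $x$ through the point $1$.
\end{proof}

\begin{proposition}\label{spectral}
We have $b_n^2\asymp\lambda_n$, and there is $\delta>0$ such that
\begin{equation}\label{gap}
\lambda_n\ge\delta^2n^2,\qquad|\lambda_m-\lambda_n|\ge\delta^2|m^2-n^2|\qquad\text{for all }m,n\ge1.
\end{equation}
\end{proposition}

\begin{proof}
Note that $E_2(0)=\nu_2|\phi_2'(0)|^2$. Taking $(k,\xi)=(2,0)$ in \eqref{compare} and integrating in $x$, we get
\begin{equation}\label{hautus}
\lambda\|\phi\|^2\le C\big(|\phi_2'(0)|^2+\|(A-\lambda)\phi\|^2\big).
\end{equation}
For $\phi=e_n$ and $\lambda=\lambda_n$, this says $\lambda_n\le Cb_n^2$. For the same $\phi$ and $\lambda$, taking $(j,x)=(2,0)$ in \eqref{compare} and integrating in $\xi$ gives $b_n^2\le C(a(e_n)+\lambda_n)=2C\lambda_n$.

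Now apply \eqref{hautus} to $\phi=b_{n+1}e_n-b_ne_{n+1}$ and $\lambda=\lambda_{n+1}$. Here
\[
\phi_2'(0)=0,\qquad\|\phi\|^2\ge b_{n+1}^2>0,\qquad(A-\lambda)\phi=b_{n+1}(\lambda_n-\lambda_{n+1})e_n,
\]
so $\lambda_{n+1}\le C(\lambda_{n+1}-\lambda_n)^2$. Therefore
\[
\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\ge\frac{\lambda_{n+1}-\lambda_n}{2\sqrt{\lambda_{n+1}}}\ge\frac1{2\sqrt C}.
\]
With $\delta=\min\{\sqrt{\lambda_1},1/(2\sqrt C)\}$, we obtain $|\sqrt{\lambda_m}-\sqrt{\lambda_n}|\ge\delta|m-n|$ and $\sqrt{\lambda_m}+\sqrt{\lambda_n}\ge\delta(m+n)$, and \eqref{gap} follows.
\end{proof}

\subsection{Observability inequality and its application}

\begin{proposition}\label{gram}
For every $T>0$, the formula $(\Phi c)(t)=\sum_mc_me^{-i\lambda_mt}$ defines a bounded operator $\Phi:\ell^2\to L^2(0,T)$, and $G=\Phi^*\Phi$ is invertible on $\ell^2$.
\end{proposition}

\begin{proof}
There are two steps.

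\step{1} Compactness. Consider the matrix $G_{nm}=\int_0^Te^{i(\lambda_n-\lambda_m)t}\,dt$. Its diagonal entries equal $T$. The others satisfy $|G_{nm}|\le2/|\lambda_n-\lambda_m|$, so by \eqref{gap}
\[
\sum_{m\ne n}|G_{nm}|^2\le\frac4{\delta^4}\sum_{n\ge1}\frac1{n^2}\sum_{m:\,m\ne n}\frac1{(m-n)^2}<\infty .
\]
Thus $G$ is $TI$ plus a Hilbert--Schmidt operator. Since $\|\Phi c\|_{L^2(0,T)}^2=(Gc,c)_{\ell^2}$ for finitely supported $c$, the operator $\Phi$ is bounded and $G=\Phi^*\Phi$. By the Fredholm alternative, it remains to show that $\Phi$ is injective.

\step{2} Injectivity. Let $\Phi c=0$. Since $\sum_m|c_m|/\lambda_m<\infty$ and $\lambda_m>0$, the function
\[
f(\tau)=\sum_m\frac{c_m}{\lambda_m}e^{-i\lambda_m\tau}
\]
is continuous for $\im\tau\le0$ and holomorphic for $\im\tau<0$. For $t\in[0,T]$ we have $f(t)-f(0)=-i\int_0^t\Phi c\,ds=0$. By Schwarz reflection, $f-f(0)$ extends holomorphically across $(0,T)$, so it vanishes identically. As $f(-is)\to0$ when $s\to+\infty$, we conclude that $f=0$. If $c_p$ were the first nonzero coefficient, we would get $0=e^{\lambda_ps}f(-is)\to c_p/\lambda_p$, because the $\lambda_m$ are strictly increasing. Hence $c=0$.
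\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{norms} and Proposition \ref{spectral}, the map
\[
Zy=\big(\ip{y}{e_n}/b_n\big)_{n\ge1}
\]
is an isomorphism from $\cH'$ onto $\ell^2$. Let $z^0=Z(u_0,v_0)$ and $z^T=Z(u_T,v_T)$. Since $(\Phi^*h)_n=\int_0^Te^{i\lambda_nt}h(t)\,dt$, formula \eqref{modes} shows that the target is reached exactly when
\[
\Phi^*h=r,\qquad\text{where }r_n=i\big(z^0_n-e^{i\lambda_nT}z^T_n\big).
\]
As $r\in\ell^2$, the control $h=\Phi G^{-1}r$ has all the required properties.
\end{proof}

\begin{remark}
If $\varphi(t)=e^{-itA}\zeta$, then $\nu_2\varphi_{2,x}(\cdot,0)=\Phi c$ with $c_n=b_n\ip{\zeta}{e_n}$, and $\|c\|_{\ell^2}\asymp\|\zeta\|_\cH$. So Proposition \ref{gram} contains both the observability inequality and the trace estimate of \cite{BCMT}:
\begin{equation}\label{obs}
\int_0^T|\varphi_{2,x}(t,0)|^2\,dt\asymp\|\zeta\|_\cH^2 ,\qquad\zeta\in\cH.
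\end{equation}
The trace is classical for finite combinations of the $e_n$ and is defined by density otherwise.
\end{remark}

\section{Rapid exponential stabilization}\label{sec3}

In the coordinates $z=Zy$, formula \eqref{modes} is equivalent to
\begin{equation}\label{ode}
z_n'=-i(\lambda_nz_n-h),\qquad z(0)=Zy^0.
\end{equation}
We shall see that the Gramian feedback makes this system similar to a diagonal one. In this section the constants may depend on $\omega$.

\subsection{Gramian method}
Fix $\omega>0$ and set
\[
\Lambda_{nm}=\int_0^\infty e^{-2\omega t}e^{i(\lambda_n-\lambda_m)t}\,dt=\frac1{2\omega-i(\lambda_n-\lambda_m)} .
\]

\begin{lemma}\label{Lambda}
The matrix $\Lambda$ defines an isomorphism of $\ell^2$ and of $\ell^1$.
\end{lemma}

\begin{proof}
Write $\Lambda=(2\omega)^{-1}I+R$. By \eqref{gap}, with $l=|n-m|$,
\[
\sum_n|R_{nm}|\le C\sum_{l\ge1}\frac1{l\max\{l,m\}}\le C\,\frac{2+\log m}{m}.
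\]
The right-hand side is square summable in $m$, so $R$ is bounded from $\ell^2$ to $\ell^1$. Thus $\Lambda$ is bounded on both spaces. We also have $\Lambda\ge e^{-2\omega T}G$ as quadratic forms, so $\Lambda$ is invertible on $\ell^2$ by Proposition \ref{gram}. Finally, $\Lambda^{-1}=2\omega(I-R\Lambda^{-1})$ is bounded on $\ell^1$.
\end{proof}

Since $\sum_nb_n^{-2}<\infty$, the map $Z$ is bounded from $X$ to $\ell^1$. We can therefore define continuous linear forms on $\ell^1$ and on $X$ by
\[
Fz=i\sum_m(\Lambda^{-1}z)_m,\qquad F_\omega=FZ .
\]
The closed-loop system is then $z'=Mz$, where
\[
(Mz)_n=-i(\lambda_nz_n-Fz),\qquad\cD(M)=\{z\in\ell^1\mid Mz\in\ell^2\}.
\]

\subsection{Proof of Theorem \ref{stab}}
We identify $\cD(M)$, diagonalize $M$, and read off the decay.

\step{1} The domain. Let $q=(0,(1-x)^2)$ and $d=q-A^{-1}Lq$. Then $Ld=0$, $d_2(0)=1$, and \eqref{green} gives $(Zd)_n=1/\lambda_n$. Moreover $\cV=\cH\oplus\mathbb Cd$, and $Z\cH=\{z\mid(\lambda_nz_n)_n\in\ell^2\}$ by \eqref{norms}. Hence, for $\eta\in\mathbb C$, a state $y=Z^{-1}z$ lies in $\cV$ and has $v(0)=\eta$ if and only if $(\lambda_nz_n-\eta)_n\in\ell^2$. Taking $\eta=Fz$, we find
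\begin{equation}\label{domain}
Z\cH_\omega=\cD(M),\qquad\|y\|_\cV\asymp|Fz|+\|Mz\|_{\ell^2}\quad\text{on }\cH_\omega .
\end{equation}

\step{2} Diagonalization. Let $(Nw)_m=-(2\omega+i\lambda_m)w_m$, with $\cD(N)=\{w\mid Nw\in\ell^2\}$. By \eqref{gap}, $\|w\|_{\ell^1}\le C\|Nw\|_{\ell^2}$ on $\cD(N)$. The identity $(2\omega+i\lambda_m)\Lambda_{nm}=1+i\lambda_n\Lambda_{nm}$ gives, for $w\in\cD(N)$,
\[
(\Lambda Nw)_n=-\sum_mw_m-i\lambda_n(\Lambda w)_n=(M\Lambda w)_n .
\]
So $\Lambda\cD(N)\subset\cD(M)$, and for $s>0$ the operator $s-M$ maps $\Lambda\cD(N)$ onto $\ell^2$. It is also injective on $\cD(M)$ for large $s$. Indeed, $Mz=sz$ means $z_n=iFz/(s+i\lambda_n)$, whence
\[
\|z\|_{\ell^1}\le C\|z\|_{\ell^1}\sum_n|s+i\lambda_n|^{-1},
\]
and the sum tends to $0$ as $s\to\infty$. Consequently $\cD(M)=\Lambda\cD(N)$ and $M=\Lambda N\Lambda^{-1}$.

\step{3} Decay. Put $w=\Lambda^{-1}Zy$. By \eqref{domain} and Step 2,
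\[
\|y\|_\cV\asymp\|Nw\|_{\ell^2}\quad\text{on }\cH_\omega,\qquad\|y\|_{\cH'}\asymp\|w\|_{\ell^2}\quad\text{on }\cH'.
\]
A function $y\in C([0,\infty);\cH_\omega)$ solves the closed-loop system if and only if $w'=Nw$, that is,
\[
w_m(t)=e^{-2\omega t}e^{-i\lambda_mt}w_m(0).
\]
This proves (i). The same formula defines a semigroup on $\ell^2$, in which $\cD(N)$ is dense, and gives the estimate in (ii). Finally, $h(t)=i\sum_mw_m(t)$ satisfies $\|h\|_{L^2(0,\infty)}^2\le(\Lambda w(0),w(0))_{\ell^2}$. So the control depends continuously on $y^0\in\cH'$, and \eqref{modes} passes to the limit. \qed

\begin{remark}\label{literal}
Suppose that a solution of \eqref{linear}--\eqref{control} belongs to $L^2(0,T;\cH)$. For $\chi\in C_c^\infty(0,T)$, equation \eqref{ode} gives
\[
\int_0^Th\chi\,dt=\int_0^T\big(\lambda_nz_n\chi+iz_n\chi'\big)\,dt .
\]
The right-hand side is square summable in $n$, while the left-hand side does not depend on $n$. Thus $h=0$ and $\|y(t)\|$ is constant. No nonzero trajectory can therefore remain in $\cH$ and decay exponentially there.
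\end{remark}

\section{Final comments and open problems}\label{sec4}

The restriction $\kappa>3$ in \cite{BCMT} comes from the Carleman method and is not a feature of the system. On the other hand, our argument does not recover the Carleman estimate itself. It relies on coefficients that are independent of time, and the Fredholm alternative gives no explicit bound on the cost of the control as $T\to0$. We do not address the nonlinear problem left open in \cite{BCMT}.

Lemma \ref{energy} also uses that exactly two equations meet at the junction. With three identical equations and a control on the third, the eigenfunction $(\sin\pi x,-\sin\pi x,0)$ is not observed, and controllability fails.

\appendix
\section{Auxiliary results}\label{apx}

\begin{proof}[Proof of Proposition \ref{wp}]
The sequence $(\int_0^te^{i\lambda_ns}h(s)\,ds)_n=\Phi^*(\mathbf 1_{(0,t)}h)$ depends continuously on $t$ in $\ell^2$. Since $Z$ is an isomorphism, \eqref{modes} defines an element of $C([0,T];\cH')$.

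In Definition \ref{def} we have $\varphi(t)=i\int_t^Te^{i(s-t)A}g(s)\,ds$. If $g$ is a finite sum of terms $\rho(t)e_n$ with $\rho\in L^1(0,T)$, Minkowski's inequality and the upper bound in \eqref{obs} give
\[
\|\varphi(0)\|_\cH+\|\varphi_{2,x}(\cdot,0)\|_{L^2(0,T)}\le C\|g\|_{L^1(0,T;\cH)} .
\]
Such sums are dense in $L^1(0,T;\cH)$. This defines the trace for every $g$ and shows that it suffices to test \eqref{transp} with $g=\rho(t)e_n$. For this $g$, Fubini's theorem turns \eqref{transp} into
\[
\int_0^T\ip{y(t)}{e_n}\,\overline{\rho(t)}\,dt
=\int_0^Te^{-i\lambda_nt}\Big(\ip{y^0}{e_n}+ib_n\int_0^te^{i\lambda_ns}h(s)\,ds\Big)\overline{\rho(t)}\,dt .
\]
This holds for all $\rho$ and $n$ if and only if \eqref{modes} holds for almost every $t$, which proves existence and uniqueness.
\end{proof}

\end{document}
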